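\documentclass[10pt, a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,times,graphicx,array}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dv}{\vec{\mathsf{d}}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minimax Sample Complexity of Recursive Entropic Risk\\ Reinforcement Learning for General Model Classes}
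\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study value and policy learning in discounted Markov decision processes under recursive entropic risk with parameter $\beta$, when a generative model is available and the dynamics belong to a known class. For tabular dynamics the sample complexity is exponential in $|\beta|H$, where $H=1/(1-\gamma)$. We determine when this cost is necessary. For $|\beta|H\ge1$, we show that the largest change in value caused by replacing one model with another is given, up to universal constants, by a truncated R\'enyi divergence. For every separable model class, value learning and policy learning in the worst case over tasks are therefore equivalent to estimating the model in this divergence. For nonlinear systems with Gaussian noise, $k$ features and $m$-dimensional states, the minimax sample complexity is $\Theta\big(k+k(k+m+\log\frac1\delta)H^2/(|\beta|\eps^2)\big)$, which \emph{decreases} with $|\beta|$. A regular parametric family can be learned from $\mathrm{poly}(H,|\beta|)/\eps^2$ samples if and only if its score has stretched-exponential tails. For an arbitrary bounded scalar disturbance plus Gaussian noise, the sample complexity is $\exp(\Theta(\sqrt H\log H))$.
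\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning (RL) replaces the expected return with a criterion that also responds to unlikely outcomes. A standard choice is the entropic risk measure (ERM) \citep{howard1972}, applied recursively to the reward-to-go \citep{hansen1995,bauerle2022}. This criterion retains a Bellman equation, but it appears to be very expensive to learn. Write $H=1/(1-\gamma)$ for the effective horizon and $b=|\beta|H$, where $\beta$ is the risk parameter. In a tabular Markov decision process (MDP) with a generative model, \citet{mortensen2025} show that the number of samples must grow like $e^{b}$. \citet{bahrami2026a} prove an upper bound with the same exponent.

The exponent is thus settled when nothing is known about the transitions. In applications one usually knows something: the noise is Gaussian, demand is Poisson, or the dynamics are linear in given features. \citet{bahrami2026a} list such function approximation as an open direction. Since $e^b$ is prohibitive at moderate horizons, the central question is which kinds of knowledge remove it.

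Our main contribution is an answer for arbitrary model classes. We introduce a truncated R\'enyi distance $\dd$ between models. We prove that replacing a model $\mu$ by $\mu'$ changes the value by at most $2H\dd(\mu,\mu')$ in every MDP built on these models, and by $\Omega(H\dd(\mu,\mu'))$ in some such MDP (Theorem~\ref{thm:sim}). The lower bound holds for \emph{every} pair of models. Apart from the truncation, the result says that accuracy of order $\eps$ corresponds to the condition
\[
\E\big[(\text{one-step likelihood ratio})^{H/\eps}\big]\le e^{|\beta|}.
\]
It follows that value learning, policy learning and model estimation in $\dd$ are the same statistical problem (Theorem~\ref{thm:equiv}).

We then solve this problem for Gaussian control systems (Theorem~\ref{thm:gauss}), for regular parametric families (Theorem~\ref{thm:regular} and Corollary~\ref{cor:dich}), and for some nonparametric families (Theorem~\ref{thm:smooth}). In the Gaussian case the factor $e^{b}$ disappears, and the familiar risk-neutral scaling $H^3/\eps^2$ is \emph{divided} by $b$. All results hold for both signs of $\beta$. Table~\ref{tab:summary} summarizes them.

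\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|c|l|}
\hline
Model class & Sample complexity & Reference\\ \hline
Tabular, upper bound (value learning) & $\widetilde O\big(SAH^2e^{b}/(\beta^2\eps^2)\big)$ & \citet{bahrami2026a}\\ \hline
Tabular, lower bound & $\widetilde\Omega\big(SAe^{b}/(\beta^2\eps^2)\big)$ & \citet{mortensen2025}\\ \hline\hline
Any separable class & that of estimation to $\dd$-accuracy $\Theta(\eps/H)$ & Theorem~\ref{thm:equiv}\\ \hline
$s'=W\phi(s,a)+\text{Gaussian noise}$, $W\in\R^{m\times k}$ & $\Theta\big(k+k(k+m+\log\frac1\delta)H^2/(|\beta|\eps^2)\big)$ & Theorem~\ref{thm:gauss}\\ \hline
$K$ regular laws, score tails $e^{-\Theta(x^a)}$, $0<a\le1$ & $\widetilde\Theta\big(KH^2(|\beta|^{-1}+b^{2/a-2})/\eps^2\big)$ & Corollary~\ref{cor:dich}\\ \hline
Arbitrary bounded disturbance $+$ triangular noise & $\exp(\Theta(H))$ & Theorem~\ref{thm:smooth}\\ \hline
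Arbitrary bounded disturbance $+$ Gaussian noise & $\exp(\Theta(\sqrt H\log H))$ & Theorem~\ref{thm:smooth}\\ \hline
Arbitrary bounded disturbance $+$ Laplace noise & $O(H^4)$ & Theorem~\ref{thm:smooth}\\ \hline
\end{tabular}}
\caption{Sample complexity under recursive ERM, with $b=|\beta|H\ge1$. The new bounds cover both value and policy learning. The lower bound in Theorem~\ref{thm:gauss} is for $\eps\le cH$, and that in Corollary~\ref{cor:dich} is for $|\beta|\le1$ and small $\eps$. In the last three rows, $\beta$ and $\eps$ are fixed.}
\label{tab:summary}
\end{table}

\section{Related Work}

\paragraph{Risk-neutral RL.} With a generative model, the tabular minimax rate is $\widetilde\Theta(SAH^3/\eps^2)$ \citep{azar2013}. Bounds on value error in terms of model error go back to the simulation lemma of \citet{kearns2002}. Structured model classes studied in this setting include linear mixtures \citep{zhou2021}, nonlinear systems with Gaussian noise \citep{kakade2020}, and exponential families \citep{chowdhury2021}.

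\paragraph{Risk-sensitive RL.} The closest papers are those of \citet{mortensen2025} and \citet{bahrami2026a}, whose objective and performance criteria we adopt. Exponential factors also appear in the finite-horizon theory, both in the tabular case \citep{fei2020,essakine2026} and with function approximation \citep{fei2021}. Related discounted problems include offline learning \citep{bahrami2026b}, iterated CVaR \citep{deng2025}, and optimized certainty equivalents \citep{mortensen2026}. \citet{xu2025} study regret in risk-sensitive linear-quadratic control. We are not aware of an earlier characterization for general model classes.

\paragraph{R\'enyi bounds.} \citet{atar2015} compare risk-sensitive functionals under two laws by means of R\'enyi divergence, and the same use of H\"older's inequality underlies R\'enyi differential privacy \citep{mironov2017}. \citet{dupuis2020} bound rare-event sensitivities by the cumulant generating function of the score. Our truncation resembles the smoothing of \citet{renner2004}. The upper bound in Theorem~\ref{thm:sim} adapts these ideas to the discounted recursion. The main new step is the converse for every pair of laws.

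\section{Background}

\paragraph{Notations.} We write $P[f]=\int f\,dP$, and $\|\cdot\|$ denotes the sup-norm. The total variation distance is $\TV$, and $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ is the squared Hellinger distance. Recall that $h^2\le\TV\le\sqrt2\,h$. The letters $c,C$ denote positive constants that may change from line to line. Throughout, we assume
\[
\gamma\ge\tfrac12\qquad\text{and}\qquad b=|\beta|H\ge1 .
\]
The second condition only excludes the regime in which $e^b$ is a constant.

\subsection{Discounted MDPs with Entropic Risk}

The ERM of a bounded random variable $X$ is $-\frac1\beta\log\E[e^{-\beta X}]$. It is risk-averse for $\beta>0$ and risk-seeking for $\beta<0$.

We separate the unknown part of an MDP from the known part. Fix measurable spaces $\cZ$ of \emph{inputs} and $\Xi$ of \emph{outcomes}. A \emph{model} is a Markov kernel $\mu=(\mu_z)_{z\in\cZ}$ from $\cZ$ to $\Xi$. A \emph{task} consists of a measurable state space $\cS$, a finite action set $\cA$, and measurable maps
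\[
R:\cS\times\cA\to[0,1],\qquad \phi:\cS\times\cA\to\cZ,\qquad F:\cS\times\cA\times\Xi\to\cS .
\]
At the pair $(s,a)$ the agent receives $R(s,a)$, an outcome $\xi\sim\mu_{\phi(s,a)}$ is drawn, and the next state is $F(s,a,\xi)$. The choice $\phi(s,a)=(s,a)$ and $F(s,a,\xi)=\xi$ gives an ordinary MDP with kernel $\mu$. In a control system, $\phi$ is a feature map and $\xi$ is the next state. In an inventory problem, the input is a price and the outcome is the demand.

The optimal values are the unique bounded measurable solution of
\[
Q^*_\mu(s,a)=R(s,a)-\frac\gamma\beta\log\mu_{\phi(s,a)}\big[e^{-\beta V^*_\mu(F(s,a,\cdot))}\big],\qquad V^*_\mu(s)=\max_aQ_\mu^*(s,a).
\]
For a measurable policy $\pi:\cS\to\cA$, the value $V_\mu^\pi$ is defined by taking $a=\pi(s)$ in place of the maximum. The corresponding Bellman operators are monotone $\gamma$-contractions, and all values lie in $[0,H]$.

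\paragraph{Learning Performance.} The learner knows the task and a class $\cM$ that contains the true model $\mu$. We assume that $\cM$ is separable, meaning that it has a countable dense subset for the metric $\sup_z\TV(\mu_z,\mu'_z)$. In each call to the generative model, the learner chooses an input $z$, possibly adaptively, and observes a fresh outcome $\xi\sim\mu_z$. An output $\widehat Q$ is \emph{$\eps$-correct for $\mu$} if $\|\widehat Q-Q^*_\mu\|\le\eps$. An output $\pi$ is \emph{$\eps$-correct for $\mu$} if $\|V^*_\mu-V^\pi_\mu\|\le\eps$.

\begin{definition}[Minimax sample complexity]
$T_{\rm val}(\eps,\delta)$ is the least $T$ such that, for every task, some algorithm making at most $T$ calls outputs an $\eps$-correct Q-value with probability at least $1-\delta$ under every $\mu\in\cM$. We define $T_{\rm pol}(\eps,\delta)$ in the same way for policies. The symbol $T_\bullet$ stands for either quantity.
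\end{definition}

\subsection{The Truncated R\'enyi Distance}

Let $P,P'$ be laws on $\Xi$, and let $L=dP'/dP$, with $L=\infty$ on the singular part. For $\alpha\in(0,1)$, define
\begin{equation}\label{eq:R}
\Ren_\alpha(P,P')=\inf_{\lambda\ge0}\Big\{P\big[\min(L,\lambda)^{1/\alpha}\big]^{\alpha}+e^{(1-\alpha)b}\sup_{E}\big(P'(E)-\lambda P(E)\big)\Big\}.
\end{equation}
The first term is a norm of the likelihood ratio capped at $\lambda$. The second term charges for the mass removed by the cap. Call $\alpha$ \emph{admissible} for $(P,P')$ if $\Ren_\alpha(P,P')\le e^{\alpha|\beta|}$. The choice $\lambda=0$ shows that every $\alpha\ge b/(b+|\beta|)$ is admissible.

\begin{definition}[Truncated R\'enyi distance]
Let $\dv(P,P')$ be the infimum of the admissible $\alpha$, and set
\[
\dd(P,P')=\max\{\dv(P,P'),\dv(P',P)\},\qquad \dd(\mu,\mu')=\sup_{z}\dd(\mu_z,\mu'_z).
\]
Let $T_{\rm est}(\alpha,\delta)$ be the least number of calls with which some algorithm outputs $\widehat\mu\in\cM$ satisfying $\dd(\widehat\mu,\mu)\le\alpha$ with probability at least $1-\delta$, under every $\mu\in\cM$.
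\end{definition}

Lemma~\ref{lem:basic} collects the basic properties of $\dv$.

\section{Model-Based Learning}

All our upper bounds are attained by the following plug-in scheme.
\begin{enumerate}
\item Call the generative model and compute an estimate $\widehat\mu\in\cM$.
\item Return $Q^*_{\widehat\mu}$ and a policy that is greedy with respect to it.
\end{enumerate}
The algorithm MB-RS-QVI of \citet{mortensen2025} is the tabular case, with the empirical kernel in the first step and value iteration in the second. The estimators for other classes are given in the proofs. We count samples only, so we treat planning as exact.

\section{Sample Complexity Analysis}

We begin with a two-sided simulation theorem. Let $c_0=1/48000$.

\begin{theorem}[Value error and model error]\label{thm:sim}
Let $\mu,\mu'$ be any two models.
\begin{enumerate}
\item[(i)] In every task and for every policy $\pi$, both $\|Q^*_\mu-Q^*_{\mu'}\|$ and $\|V^\pi_\mu-V^\pi_{\mu'}\|$ are at most $2H\dd(\mu,\mu')$.
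\item[(ii)] There is a task with one action, countably many states and a state $x_0$ such that $|V^*_\mu(x_0)-V^*_{\mu'}(x_0)|\ge c_0H\dd(\mu,\mu')$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sample complexity, general classes]\label{thm:equiv}
There is a universal constant $C_1$ such that, for every separable class $\cM$, every $\eps>0$ and every $\delta\in(0,1)$,
\[
T_{\rm est}\Big(\frac{C_1\eps}{H},\delta\Big)\le T_\bullet(\eps,\delta)\le T_{\rm est}\Big(\frac{\eps}{4H},\delta\Big).
\]
\end{theorem}

Our first application covers the systems $s'=W\phi(s,a)+\cN(0,I_m)$, with arbitrary nonlinear features and arbitrary rewards in $[0,1]$.

\begin{theorem}[Sample complexity, Gaussian dynamics]\label{thm:gauss}
Let $\cZ\subset\R^k$ be compact, and let $\cM$ consist of the models $\mu_z=\cN(Wz,I_m)$ with $W\in\R^{m\times k}$. For all $\eps>0$ and $\delta\in(0,1)$,
\[
T_\bullet(\eps,\delta)\le k+48\,k\Big(k+m+2\log\frac1\delta\Big)\frac{H^2}{|\beta|\eps^2}.
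\]
There is a universal $c>0$ such that, if $\cZ$ is the unit ball, $\eps\le cH$ and $\delta\le1/8$, then $T_\bullet(\eps,\delta)$ is at least $c$ times the right-hand side.
\end{theorem}

The remaining results concern $K$ unknown laws from a family $\cP$. That is, $\cZ=\{1,\dots,K\}$ and $\cM=\cP^K$. We call $\cP=\{P_\theta:\theta\in\Theta\}$ \emph{regular} if the following hold:
\begin{itemize}
\item $\Theta$ is a nonempty, open, bounded and convex subset of $\R^m$;
\item the densities form a continuously differentiable map $\theta\mapsto p_\theta$ into $L^1$, with gradient $\dot\ell_\theta p_\theta$;
\item $h(P_\theta,P_{\theta'})/\|\theta-\theta'\|_2$ is bounded away from $0$ and $\infty$.
\end{itemize}
For a unit vector $v$, let $\ell_{\theta,v}=v^\top\dot\ell_\theta$ be the score in direction $v$. Let $\cW(P)$ be the set of functions $w:\Xi\to[0,e^b]$ with $P[w]=1$. Define
\[
J(\theta,v)=\sup_{w\in\cW(P_\theta)}\frac{P_\theta[w\,\ell_{\theta,v}]}{|\beta|+P_\theta[w\log w]},\qquad J=\sup_{\theta,v}J(\theta,v).
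\]
We also use an Orlicz norm of the score, namely
\[
s^*=\inf\Big\{s>0:\ \sup_{\theta,v}P_\theta\big[\Phi_b(|\ell_{\theta,v}|/s)\big]\le|\beta|\Big\},\qquad \Phi_b(x)=\int_0^x\big(e^{\min(y,b)}-1\big)\,dy .
\]

\begin{theorem}[Sample complexity, regular families]\label{thm:regular}
Let $\cP$ be regular and $\delta\le1/8$. There are $c,C>0$, depending only on $\cP$, such that
\[
c\,K\frac{H^2J^2}{\eps^2}\le T_\bullet(\eps,\delta)\le C\,K\frac{H^2J^2}{\eps^2}\log\frac K\delta .
\]
The upper bound holds for all $\eps>0$. The lower bound holds for all $\eps$ below a threshold depending on $\cP,\beta,\gamma$. Moreover $J\le s^*$, and $J\ge s^*/4$ when $|\beta|\le1$.
\end{theorem}

\begin{corollary}[Polynomial learnability]\label{cor:dich}
For a regular family, the following are equivalent.
\begin{enumerate}
\item[(i)] For $K=1$, the quantity $\sup_{\eps>0}\eps^2T_\bullet(\eps,1/8)$ is bounded by a polynomial in $H$ and $|\beta|$.
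\item[(ii)] There are $a\in(0,1]$ and $\lambda>0$ such that $\sup_{\theta,v}P_\theta[\exp(\lambda|\ell_{\theta,v}|^a)]<\infty$.
\end{enumerate}
Under (ii) we have $J^2\le C(|\beta|^{-1}+b^{2/a-2})$. For $|\beta|\le1$, this is tight up to a constant if $a=1$, or if some score satisfies $P_\theta(|\ell_{\theta,v}|\ge x)\ge e^{-C(1+x^a)}$ for all $x>0$. The constants do not depend on $\beta$ or $\gamma$.
\end{corollary}

For example, a minimal exponential family satisfies (ii) with $a=1$ when the closure of $\Theta$ lies in the interior of the natural parameter space. A parametric assumption is not needed to beat $e^b$, as the next result shows.

\begin{theorem}[Sample complexity, smoothed disturbances]\label{thm:smooth}
Let $\cP$ be the family of laws of $Y+Z$, where $Y$ has an arbitrary law on $[0,1]$ and $Z$ is independent noise with a known law. Fix $\beta$, $\eps$, $K$ and $\delta\le1/8$. As $H\to\infty$,
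\begin{enumerate}
\item[(i)] $T_\bullet(\eps,\delta)=\exp(\Theta(H))$ if $Z$ has the triangular density $(1-|x|)_+$;
\item[(ii)] $T_\bullet(\eps,\delta)=\exp(\Theta(\sqrt H\log H))$ if $Z$ is standard Gaussian;
\item[(iii)] $T_\bullet(\eps,\delta)=O(H^4)$ if $Z$ has the Laplace density $e^{-|x|}/2$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with Existing Bounds}

\paragraph{The origin of the factor $e^b$.} Convexity gives $\Phi_b(x)\le x^2(e^b-1)/(2b)$. If all scores have variance at most one, Theorem~\ref{thm:regular} therefore gives $H^2J^2\le H(e^b-1)/(2\beta^2)$. This is the exponential factor that \citet{bahrami2026a} obtain from the Bhatia--Davis inequality. It is what one gets from the variance of the score alone.

\paragraph{Low dimension is not enough.} Let $P_0,P_1$ be mutually singular, and let $\cP$ contain the one-parameter linear mixture $(1-t)P_0+tP_1$, $t\in[0,1]$. Apply Lemma~\ref{lem:basic}(d) and Lemma~\ref{lem:twopoint} to the laws with $t=0$ and $t=e^{-b+3C_2|\beta|\eps}$. For $\eps\le H/(3C_2)$, this gives $T_\bullet(\eps,1/8)\ge Ke^{b-3C_2|\beta|\eps}/32$. A single unknown parameter can thus carry the full tabular exponent.

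\paragraph{Tabular MDPs without very rare transitions.} Theorem~\ref{thm:sim} also gives a polynomial bound for MB-RS-QVI. Suppose that all nonzero transition probabilities are at least $p_{\min}$, and let $\eta\le1/2$. With $3\log(2S^2A/\delta)/(p_{\min}\eta^2)$ samples per pair, the Chernoff bound makes all relative errors at most $\eta$ with probability at least $1-\delta$. Both likelihood ratios then satisfy $|L-1|\le2\eta$. Hoeffding's lemma gives $P[L^{1/\alpha}]\le P[e^{(L-1)/\alpha}]\le e^{2\eta^2/\alpha^2}$, so $\dd\le\eta\sqrt{2/|\beta|}$ by Lemma~\ref{lem:basic}(b). Hence
\[
\widetilde O\Big(\frac{SA}{p_{\min}}\Big(1+\frac{H^2}{|\beta|\eps^2}\Big)\Big)
\]
calls suffice for both value and policy learning. A dependence on $p_{\min}$ is familiar from KL-robust RL \citep{shi2022}.

\begin{remark}[Scope of the lower bounds]
Our upper bounds hold for every task. Our lower bounds hold for a worst-case task, in which many states share one unknown law, as is usual under function approximation. They remain valid if the learner sees only the next state. They do not address the remaining polynomial gap in the unrestricted tabular problem, where each pair has its own law.
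\end{remark}

\section{Proofs}

We first remove the sign of $\beta$. If $\beta<0$, put $U=|\beta|V$ and $\bar R=|\beta|R$. If $\beta>0$, put $U=|\beta|(H-V)$ and $\bar R=|\beta|(1-R)$. In both cases $U\in[0,b]$ and $\bar R\in[0,|\beta|]$. The Q-value, transformed in the same way, equals
\[
(\mathcal B_\mu U)(s,a):=\bar R(s,a)+\gamma\log\mu_{\phi(s,a)}\big[e^{U(F(s,a,\cdot))}\big].
\]
The Bellman equation says that $U(s)$ is the maximum (if $\beta<0$) or the minimum (if $\beta>0$) of this expression over $a$. For a fixed policy, it is the expression at $a=\pi(s)$.

We repeatedly use the dual formula of Lemma~\ref{lem:basic}(a):
\begin{equation}\label{eq:dual}
\Ren_\alpha(P,P')=\sup\big\{P'[w^{1-\alpha}]:\ 0\le w\le e^b,\ P[w]\le1\big\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sim}}

\begin{proof}[Proof of (i)]
Let $\dd(\mu,\mu')<\alpha<1$. For $u:\Xi\to[0,b]$, apply \eqref{eq:dual} with $w=e^u/\mu_z[e^u]$ to get
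\[
\log\mu'_z[e^{(1-\alpha)u}]\le(1-\alpha)\log\mu_z[e^u]+\alpha|\beta| .
\]
Let $U,U'$ be the transformed values under $\mu,\mu'$, either optimal or for a fixed policy. Put $\widetilde U=(1-\alpha)U+2\alpha b$. Since $|\beta|+\gamma b=b$,
\begin{equation}\label{eq:super}
\mathcal B_{\mu'}\widetilde U\le(1-\alpha)\mathcal B_\mu U+\alpha\bar R+\gamma\alpha|\beta|+2\gamma\alpha b\le(1-\alpha)\mathcal B_\mu U+2\alpha b .
\end{equation}
Thus the Bellman operator of $\mu'$ maps $\widetilde U$ to a function that is at most $\widetilde U$. Iterating this monotone contraction gives $U'\le\widetilde U\le U+2\alpha b$. By \eqref{eq:super}, also $\mathcal B_{\mu'}U'\le\mathcal B_\mu U+2\alpha b$. Now exchange $\mu$ and $\mu'$, divide by $|\beta|$, and let $\alpha\downarrow\dd(\mu,\mu')$.
\end{proof}

For the converse, we build a random walk whose position equals its own value under one law. Under the other law, it gains value both from the time it survives and from the height it climbs. We show that one of these gains must be large.

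\begin{proof}[Proof of (ii)]
Assume $\dd(\mu,\mu')>0$. Let $\alpha=\dd(\mu,\mu')/2$ and $\vartheta=1-\alpha\in[\frac12,1)$. After possibly exchanging the models, there is an input $z$ such that $\alpha$ is not admissible for $P=\mu_z$ and $P'=\mu'_z$. By \eqref{eq:dual}, there is a function $w$ with
\[
0\le w\le e^b,\qquad P[w]\le1,\qquad P'[w^\vartheta]>e^{\alpha|\beta|}.
\]
By monotone convergence, we may assume that $w$ takes finitely many values.

\paragraph{Step 1: the increments.} Let $w_0=(7+w)/8$ and $E=\{w_0>e^{b/2}\}$. Define
\[
w_1=w_0\mathbf 1_{E^c}+\mathbf 1_E,\qquad w_2=\mathbf 1_{E^c}+w_0\mathbf 1_E .
\]
Then $w_1+w_2=1+w_0$ and $w_1^\vartheta+w_2^\vartheta=1+w_0^\vartheta$. Concavity of $t\mapsto t^\vartheta$ and the AM--GM inequality give
\[
P[w_1]^\vartheta+P[w_2]^\vartheta\le2,\qquad P'[w_1^\vartheta]+P'[w_2^\vartheta]\ge\frac{15+e^{\alpha|\beta|}}8\ge2e^{\alpha|\beta|/16}.
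\]
So for some $i\in\{1,2\}$, the function $u=\log(w_i/P[w_i])$ satisfies
\begin{equation}\label{eq:gap}
P[e^u]=1,\qquad g:=\log P'[e^{\vartheta u}]\ge\alpha|\beta|/16 .
\end{equation}
We have $P[w_1]\in[\frac78,1]$ and $P[w_2]\in[1,\frac98]$. Also $w_0\le(7+e^b)/8\le e^{b-1/2}$, because $b\ge1$. Hence
\begin{equation}\label{eq:range}
u\in\big[-\tfrac17,\tfrac b2+\tfrac17\big]\ \text{ if }i=1,\qquad u\in\big[-\tfrac17,0\big]\cup\big[\tfrac b2-\tfrac17,\,b-\tfrac12\big]\ \text{ if }i=2 .
\end{equation}

\paragraph{Step 2: the task.} Let $x_0=2/7$. Call a real number $x$ \emph{active} if $-\frac17<x-x_0<\frac b{14}$. All states use the input $z$. An active state $x$ moves to $x+u(\xi)$, and every other state is absorbing. Let $\cS$ be the countable set of states reachable from $x_0$.

We check that $\cS\subset[0,b]$ using \eqref{eq:range}. Every state exceeds $\frac27-\frac17-\frac17=0$. If $i=1$, every state is at most $\frac27+\frac b{14}+\frac b2+\frac17\le b$. If $i=2$, an upward move from an active state ends above $x_0+\frac b2-\frac27\ge x_0+\frac b{14}$, and so ends at an absorbing state. In that case all reachable active states are at most $x_0$, and every state is at most $x_0+b-\frac12\le b$.

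We may therefore choose the rewards so that $\bar R(x)=(1-\gamma)x$. By \eqref{eq:gap}, the transformed value under $P$ is $U(x)=x$. Write the transformed value under $P'$ as $x+D(x)$. Then $D$ is bounded and vanishes at absorbing states. Let $\nu$ be the probability measure $e^{\vartheta u-g}P'$. At an active state, Jensen's inequality gives
\begin{equation}\label{eq:rec}
D(x)=\gamma\log P'\big[e^{u+D(x+u)}\big]\ge\gamma\big(g+\alpha\,\nu[u]+\nu[D(x+u)]\big).
\end{equation}

\paragraph{Step 3: the accumulated gain.} Let $X_t=x_0+\sum_{j\le t}u(\xi_j)$, with $\xi_j$ i.i.d.\ from $\nu$. Let $\sigma$ be the first time at which $X_t$ is not active. Let $G$ be an independent nonnegative integer with $\P(G\ge t)=\gamma^t$. Put $\tau=\min(\sigma,G)$ and $Y=X_\tau-x_0$, so that $\E\tau=\sum_{t\ge1}\gamma^t\P(\sigma\ge t)$. Iterating \eqref{eq:rec} and using Wald's identity,
\begin{equation}\label{eq:gain}
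D(x_0)\ge(g+\alpha\,\nu[u])\,\E\tau=g\,\E\tau+\alpha\,\E Y .
\end{equation}

Since $\nu[e^{-\vartheta u}]=e^{-g}\le1$, optional stopping gives $\E e^{-\vartheta Y}\le1$. Markov's inequality then gives $\P(Y\le-\frac17)\le e^{-1/14}\le\frac{14}{15}$. If $G\ge\sigma$, then $X_\tau$ is not active. Therefore
\begin{equation}\label{eq:either}
\P(G<\sigma)+\P\big(Y\ge\tfrac b{14}\big)\ge\tfrac1{15}.
\end{equation}

For the first term of \eqref{eq:gain}, note that $\P(G<\sigma)=\sum_{t\ge0}(1-\gamma)\gamma^t\P(\sigma\ge t+1)=\E\tau/(\gamma H)$. With \eqref{eq:gap} and $\gamma\ge\frac12$, this yields
\[
g\,\E\tau\ge\frac{\alpha b}{32}\,\P(G<\sigma).
\]
For the second term, let $\psi(y)=e^{-y}-1+y$. This function is nonnegative and convex, with $\psi(0)=0$ and $\psi(\frac1{28})\ge\frac1{1600}$. Using $\E e^{-\vartheta Y}\le1$ and $b\ge1$,
\[
\vartheta\,\E Y\ge\E\psi(\vartheta Y)\ge\psi\big(\tfrac b{28}\big)\P\big(Y\ge\tfrac b{14}\big)\ge\frac b{1600}\,\P\big(Y\ge\tfrac b{14}\big).
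\]
Together with \eqref{eq:gain} and \eqref{eq:either}, these bounds give $D(x_0)\ge\alpha b/24000=c_0b\,\dd(\mu,\mu')$. Dividing by $|\beta|$ completes the proof.
\end{proof}

Apply part (ii) to the endpoints of a sequence of models $\mu^0,\dots,\mu^n$, and part (i) to consecutive pairs in the resulting task. This gives a triangle inequality whose constant does not depend on $n$:
\begin{equation}\label{eq:chain}
\dd(\mu^0,\mu^n)\le\frac2{c_0}\sum_{j=1}^n\dd(\mu^{j-1},\mu^j).
\end{equation}

\subsection{Proof of Theorem \ref{thm:equiv}}

\begin{proof}
\emph{Upper bound.} Suppose $\dd(\widehat\mu,\mu)\le\eps/(4H)$, and let $\widehat\pi$ be greedy for $Q^*_{\widehat\mu}$. Theorem~\ref{thm:sim}(i) gives $\|Q^*_{\widehat\mu}-Q^*_\mu\|\le\eps/2$ and
\[
\|V^*_\mu-V^{\widehat\pi}_\mu\|\le\|V^*_\mu-V^*_{\widehat\mu}\|+\|V^{\widehat\pi}_{\widehat\mu}-V^{\widehat\pi}_\mu\|\le\eps .
\]

\emph{Lower bound.} Let $\cM_0$ be a countable dense subset of $\cM$. By Lemma~\ref{lem:basic}(c), it is also dense for $\dd$. Form the disjoint union of the tasks of Theorem~\ref{thm:sim}(ii) over all pairs in $\cM_0$, with two identical actions at each state. For each starting state $x_0$ and each rational $v\in[0,H]$, add a decision state with zero reward. Its first action leads to $x_0$, and its second leads to an absorbing state of value $v$.

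Suppose that one output is $2\eps$-correct for both $\mu'\in\cM_0$ and $\mu''\in\cM_0$. We claim that their values differ by at most $8\eps$ at every starting state. For a Q-value this is immediate. For a policy, a larger difference would leave a rational $v$ between the two values and more than $4\eps$ from each. At the corresponding decision state, either action loses more than $4\gamma\eps\ge2\eps$ in one of the models, which is a contradiction. The claim gives $\dd(\mu',\mu'')\le8\eps/(c_0H)$.

Now run a learner for this task. Let $\widehat\mu$ be the first element of $\cM_0$ for which its output is $2\eps$-correct, or any element if there is none. Suppose that the output is $\eps$-correct for the true model $\mu$. Choose $\mu'\in\cM_0$ with $\dd(\mu,\mu')\le\eps/(4H)$. By Theorem~\ref{thm:sim}(i), the output is $2\eps$-correct for $\mu'$. Hence $\dd(\widehat\mu,\mu')\le8\eps/(c_0H)$, and \eqref{eq:chain} gives $\dd(\widehat\mu,\mu)\le C_1\eps/H$ for a universal $C_1$.
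\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
\emph{The distance.} Let $P,P'$ be Gaussians with identity covariance whose means are at distance $\Delta>0$. We show that, for a universal $c_1>0$,
\begin{equation}\label{eq:dgauss}
c_1\min\big\{1,\Delta/\sqrt{|\beta|}\big\}\le\dd(P,P')\le\Delta/\sqrt{|\beta|}.
\end{equation}
The upper bound follows from $P[L^{1/\alpha}]\le e^{\Delta^2/(2\alpha^2)}$ and Lemma~\ref{lem:basic}(b).

For the lower bound, let $X$ be the coordinate with law $\cN(0,1)$ under $P$ and $\cN(\Delta,1)$ under $P'$. If $|\beta|\le1$, take $w=1+\sqrt{|\beta|}\,\mathrm{sign}(X)$. Otherwise take $w=e^{|\beta|}\mathbf 1\{X>x\}$, where $P(X>x)=e^{-|\beta|}$. In both cases $w\in\cW(P)$ is nondecreasing in $X$, $P[w\log w]\le|\beta|$, and $P[wX]\ge c_2\sqrt{|\beta|}$ for a universal $c_2>0$. Let $t=\min\{\Delta,c_2\sqrt{|\beta|}\}$. Monotonicity of $w$, followed by Jensen's inequality under $wP$, gives
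\[
\log P'[w^{1-\alpha}]\ge\log P\big[e^{tX-t^2/2}w^{1-\alpha}\big]\ge\tfrac12c_2t\sqrt{|\beta|}-\alpha|\beta| .
\]
So every admissible $\alpha$ is at least $c_2t/(4\sqrt{|\beta|})$, which proves \eqref{eq:dgauss}.

\emph{Upper bound.} We may assume that $\cZ$ spans $\R^k$. For $T\ge k$, query points $z_1,\dots,z_T\in\cZ$ that maximize $\det\Lambda$, where $\Lambda=\sum_iz_iz_i^\top$. We use the exchange argument from optimal design \citep[see][]{madan2019}. Replacing $z_i$ by any $z\in\cZ$ cannot increase the determinant, so
\[
(1+z^\top\Lambda^{-1}z)(1-z_i^\top\Lambda^{-1}z_i)+(z_i^\top\Lambda^{-1}z)^2\le1 .
\]
Summing over $i$ gives $z^\top\Lambda^{-1}z\le k/(T-k+1)$.

The least-squares estimate satisfies $\widehat W-W=\Gamma\Lambda^{-1/2}$, where $\Gamma$ is an $m\times k$ standard Gaussian matrix. With probability at least $1-\delta$, we have $\|\Gamma\|_{\rm op}\le\sqrt k+\sqrt m+\sqrt{2\log(1/\delta)}$ \citep{davidson2001}. On this event, \eqref{eq:dgauss} gives
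\[
\dd(\widehat\mu,\mu)^2\le\frac{3k\,(k+m+2\log(1/\delta))}{|\beta|\,(T-k+1)},
\]
and Theorem~\ref{thm:equiv} yields the stated bound.

\emph{Lower bound.} Let $T=T_\bullet(\eps,\delta)$, with $C_1\eps/H<c_1$. By Theorem~\ref{thm:equiv} and \eqref{eq:dgauss}, $T$ calls suffice to estimate every $W$ to operator-norm error $r=C_1\eps\sqrt{|\beta|}/(c_1H)$ with probability at least $1-\delta$.

Give $W$ independent $\cN(0,1/\kappa)$ entries. Under any adaptive design, the posterior is the law of $\overline W+\Gamma\Lambda^{-1/2}$, where $\overline W$ is the posterior mean and now $\Lambda=\kappa I+\sum_iz_iz_i^\top$. A centered Gaussian gives a symmetric convex set at least as much mass as any translate of it \citep{anderson1955}. So the posterior probability of success is at most $\P(\|\Gamma\Lambda^{-1/2}\|_{\rm op}\le r\mid\Lambda)$.

If $T<k$, then $\kappa$ is an eigenvalue of $\Lambda$, and this probability tends to zero uniformly as $\kappa\to0$. Hence $T\ge k$. Since $\|z_i\|_2\le1$, at least $\lceil k/2\rceil$ eigenvalues of $\Lambda$ are at most $\kappa+2T/k$. Letting $\kappa\to0$, we obtain
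\[
\P\big(\|\Gamma'\|_{\rm op}^2>2r^2T/k\big)\le\delta
\]
for an $m\times\lceil k/2\rceil$ standard Gaussian matrix $\Gamma'$. The operator norm dominates the norm of a row, of a column and of a single entry. Thus $r^2T/k\ge c\,(k+m+\log(1/\delta))$, as required.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:regular} and Corollary \ref{cor:dich}}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
\emph{Local expansion.} In this step, $O(\cdot)$ hides constants that depend only on $\beta$ and $\gamma$. Let $\eta=\TV(P,P')>0$ and
\[
\kappa=\sup_{w\in\cW(P)}\frac{P'[w]-1}{|\beta|+P[w\log w]},\qquad\text{so that}\quad 0\le\kappa\le e^b\eta/|\beta| .
\]
The supremum in \eqref{eq:dual} can be restricted to $\cW(P)$, because any feasible $w$ can be increased until $P[w]=1$. Taylor's formula gives, uniformly over $w\in\cW(P)$ and $\alpha\le\frac12$,
\[
P'[w^{1-\alpha}]-e^{\alpha|\beta|}=P'[w]-1-\alpha\big(|\beta|+P[w\log w]\big)+O(\alpha^2+\alpha\eta).
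\]
The supremum over $w$ of the main term is at most $-(\alpha-\kappa)|\beta|$ if $\alpha>\kappa$. It is at least $(\kappa-\alpha)|\beta|$ if $\alpha<\kappa$. Take $\alpha=\kappa\pm C'\eta^2$, when positive, with $C'$ large. This shows that $\dv(P,P')=\kappa+O(\eta^2)$ as $\eta\to0$. By continuous differentiability,
\begin{equation}\label{eq:local}
\dv(P_\theta,P_{\theta+tv})=tJ(\theta,v)+o(t)\qquad(t\downarrow0),
\end{equation}
uniformly over unit vectors $v$ and over $\theta$ in compact subsets of $\Theta$.

\emph{Upper bound.} Divide the segment from $\theta$ to $\theta'$ into $n$ equal pieces, apply \eqref{eq:chain} and \eqref{eq:local}, and let $n\to\infty$. This gives
\[
\dd(P_\theta,P_{\theta'})\le(2/c_0)\,J\,\|\theta-\theta'\|_2 .
\]
A regular family satisfies the hypothesis of Lemma~\ref{lem:birge}. So $N$ samples per input give $\|\widehat\theta_z-\theta_z\|_2^2\le C\log(K/\delta)/N$ for all $z$, with probability at least $1-\delta$. By Theorem~\ref{thm:equiv}, $N=\lceil CH^2J^2\log(K/\delta)/\eps^2\rceil$ suffices. The ceiling can be absorbed into $C$: since $\Theta$ is bounded, no samples are needed when $HJ/\eps$ is below a constant.

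\emph{Lower bound.} The family is not constant, so some score is nonzero and $J>0$. Choose $(\theta,v)$ with $J(\theta,v)\ge J/2$, and let $t=4C_2\eps/(HJ)$, with $C_2$ from Lemma~\ref{lem:twopoint}. For small $\eps$, \eqref{eq:local} gives $\dd(P_\theta,P_{\theta+tv})>C_2\eps/H$. Since $h(P_\theta,P_{\theta+tv})\le Ct$, that lemma gives the bound.

\emph{Comparison of $J$ and $s^*$.} Write $P=P_\theta$ and $\ell=\ell_{\theta,v}$, and note that $P[\ell]=0$. Let $\varphi(y)=y\log y-y+1$. For $x\ge0$,
\[
\Phi_b(x)=\max_{1\le y\le e^b}\{x(y-1)-\varphi(y)\},\qquad\text{attained at }y=e^{\min(x,b)} .
\]
For $y\in[0,1]$ we have $\varphi(2-y)\le\varphi(y)$ and $2-y\le e^b$. Hence $x|y-1|\le\Phi_b(x)+\varphi(y)$ for all $y\in[0,e^b]$. For $s>s^*$ and $w\in\cW(P)$, this gives
\[
P[w\ell]=P[(w-1)\ell]\le s\big(|\beta|+P[w\log w]\big).
\]
Thus $J\le s^*$.

Now let $|\beta|\le1$ and $0<s<s^*$. After possibly replacing $v$ by $-v$, some score satisfies $P[\Phi_b(\ell_+/s)]>|\beta|/2$. Put $w_0=e^{\min(\ell_+/s,\,b)}$, $I=P[\varphi(w_0)]$ and $M=P[w_0]\ge1$. Then
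\[
P[w_0\ell]=P[(w_0-1)\ell_+]\ge s\,(I+|\beta|/2).
\]
Since $\varphi(y)\ge y-2$, we have $M\le I+2$. The function $w=w_0/M$ lies in $\cW(P)$, and $P[w\log w]=(I+M-1)/M-\log M\le I/M$. Therefore
\[
J\ge\frac{s\,(I+|\beta|/2)}{M|\beta|+I}\ge\frac{s\,(I+|\beta|/2)}{2I+2|\beta|}\ge\frac s4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
Assume (ii). We have $\Phi_b(x)\le x^2e^{\min(x,b)}$ and $\min(x,b)\le x^ab^{1-a}$. So for $s\ge(2/\lambda)^{1/a}b^{1/a-1}$, every score satisfies
\[
P[\Phi_b(|\ell|/s)]\le s^{-2}P\big[\ell^2e^{\lambda|\ell|^a/2}\big]\le Cs^{-2}.
\]
Hence $J\le s^*\le C(|\beta|^{-1/2}+b^{1/a-1})$. Since $|\beta|^{-1}\le H$, Theorem~\ref{thm:regular} gives (i).

For the remaining claims, let $|\beta|\le1$ and $s>s^*$. Since $\Phi_b(b)=e^b-1-b\ge e^b/4$, Markov's inequality shows that every score satisfies
\begin{equation}\label{eq:tail}
P(|\ell|\ge bs)\le4e^{-b}.
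\end{equation}
Assume (i), and take $|\beta|=1$, so that $b=H$. By Theorem~\ref{thm:regular}, there is $r>0$ such that $s^*<b^r$ for all $b\ge2$. Then \eqref{eq:tail} gives (ii) with $a=1/(r+1)$.

For tightness, fix a nonzero score, so that $P(|\ell|\ge c)\ge c$ for some $c>0$. The bound $\Phi_b(x)\ge\min(x,x^2)/2$ then gives $s^*\ge c'|\beta|^{-1/2}$. This settles the case $a=1$ and the case of bounded $b$. For large $b$, the assumed lower bound on the tail and \eqref{eq:tail} give $(bs^*)^a\ge c'b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

\begin{proof}
Constants may depend on $\beta,\eps,K,\delta$, and $H$ is large. Note that $b=\Theta(H)$.

\paragraph{The estimator.} For each input, draw $N$ samples. Choose a member of $\cP$ that minimizes, up to $1/N$, the sup-distance from the empirical distribution function. By the Dvoretzky--Kiefer--Wolfowitz inequality, all $K$ estimated distribution functions are within $O(N^{-1/2})$ of the truth with probability at least $1-\delta$.

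In all three cases the densities in $\cP$ are $1$-Lipschitz. If two of them differ by $\eta$ at a point, their integrals over the interval of length $\eta$ centered there differ by at least $\eta^2/2$. So $N=O(\eta^{-4})$ samples give $\|p'-p\|\le\eta$ for each pair of true and estimated densities. By Theorem~\ref{thm:equiv}, it remains to choose $\eta$ so that this forces $\dd(P,P')\le\eps/(4H)$.

\paragraph{Case (iii).} Every density is at least $1/(2e)$ on $[0,1]$. The ratio $p'/p$ is constant on $(-\infty,0]$ and on $[1,\infty)$. Hence $p'\le(1+2e\eta)p$ everywhere. Lemma~\ref{lem:basic}(c) and symmetry give $\dd\le2e\eta/|\beta|$, so $\eta=c/H$ suffices.

\paragraph{Case (i).} Here $\TV\le2\eta$, so $\eta=ce^{-b}/H$ suffices by Lemma~\ref{lem:basic}(c). For the lower bound, let $P$ correspond to $Y=0$, and let $P'$ correspond to a Bernoulli $Y$ with mean $2e^{-b/2}$. Lemma~\ref{lem:basic}(d) with $E=(1,2]$ gives $\dd\ge1/4$. Since $h^2\le2e^{-b/2}$, Lemma~\ref{lem:twopoint} gives $T_\bullet\ge e^{b/2}/64$.

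\paragraph{Case (ii), upper bound.} We extrapolate by polynomials, in the manner of \citet{demanet2019}. Let $\chi$ be the standard Gaussian density, and let $G,G'$ be the laws of $Y$ under $P,P'$. The function
\[
f(x)=\frac{p'(x)-p(x)}{\chi(x)}=\int e^{xy-y^2/2}\,d(G'-G)(y)
\]
has $j$-th Taylor coefficient at most $2/j!$ in absolute value. Let $X=3\sqrt b$, $n=\lceil15X\rceil$ and $\eta=1/n!$. The Taylor polynomial $f_n$ of degree $n$ satisfies $|f(x)-f_n(x)|\le2|x|^n/n!$ for $|x|\le X$.

On $[-1,1]$ we have $|f|\le5\eta$, and hence $|f_n|\le7/n!$. By the extremal property of Chebyshev polynomials, $|f_n|\le7(2X)^n/n!$ on $[-X,X]$. So on this interval
\[
|f|\le9\,(2X)^n/n!\le9\,(2eX/n)^n\le9e^{-15X}.
\]
There we also have $p/\chi\ge e^{-X-1/2}$, which gives $p'\le(1+15e^{-14X})p$. The complement of $[-X,X]$ has $P'$-mass at most $2e^{-2b}$. By Lemma~\ref{lem:basic}(c) and symmetry,
\[
\dd(P,P')\le(15e^{-14X}+2e^{-b})/|\beta|=o(1/H).
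\]
The number of samples is $O((n!)^4)=\exp(O(\sqrt H\log H))$.

\paragraph{Case (ii), lower bound.} We use moment matching, as in \citet{wu2020}. Let $x=\sqrt b$ and $n=\lfloor x/12\rfloor$. Let $l_0,\dots,l_n$ be the Lagrange basis for the nodes $y_j=j/(2n)$. Then
\[
\sum_j|l_j(1)|\le\sum_j\frac{(2n)^n}{j!\,(n-j)!}=\frac{(4n)^n}{n!}\le e^{3n}.
\]
The signed measure $\delta_1-\sum_jl_j(1)\delta_{y_j}$ annihilates all polynomials of degree at most $n$. Let $G'$ and $G$ be its normalized positive and negative parts. They share their first $n$ moments, $G$ is supported on $[0,\frac12]$, and $G'(\{1\})\ge e^{-3n}$.

Let $P,P'\in\cP$ be the corresponding laws, with $f$ as above. The Hermite expansion $e^{ty-y^2/2}=\sum_j\mathrm{He}_j(t)y^j/j!$ gives $\int f^2\chi\le\sum_{j>n}1/j!\le1/n!$. By Cauchy--Schwarz, $h^2\le\TV\le(n!)^{-1/2}$.

Let $E=(x,\infty)$ and $q=\int_{x-1/2}^\infty\chi$. Then $\max\{P(E),e^{-b}\}\le q$ for large $b$. Since $\chi(t)\ge e^{t/2}\chi(t+\frac12)$,
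\[
P'(E)\ge e^{-3n}\int_{x-1}^\infty\chi\ge e^{-3n+(x-1)/2}\,q\ge e^{x/4-1/2}\,q .
\]
Lemma~\ref{lem:basic}(d) gives $\dd(P,P')\ge c/\sqrt H$, which exceeds $C_2\eps/H$. Lemma~\ref{lem:twopoint} now yields $T_\bullet\ge\sqrt{n!}/32=\exp(\Omega(\sqrt H\log H))$.
\end{proof}

\section{Conclusions}

We showed that learning under recursive ERM with a generative model is equivalent, in the worst case over tasks, to estimating the model in a truncated R\'enyi distance. The exponential cost arises when the model class does not allow the probabilities of rare events to be inferred from typical samples. For Gaussian dynamics this inference is possible, and stronger risk sensitivity lowers the sample complexity. These gains rely on the class describing the tails correctly. Open directions include a similar characterization for learning from trajectories, where some inputs may be hard to reach, and the analysis of misspecified classes.

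\begin{thebibliography}{99}
\small
\bibitem[Anderson(1955)]{anderson1955} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem[Atar et~al.(2015)]{atar2015} R.~Atar, K.~Chowdhary, and P.~Dupuis. Robust bounds on risk-sensitive functionals via R\'enyi divergence. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3, 2015.
\bibitem[Azar et~al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bahrami et~al.(2026a)]{bahrami2026a} A.~Bahrami, O.~Mortensen, and M.~S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
\bibitem[Bahrami et~al.(2026b)]{bahrami2026b} A.~Bahrami, O.~Mortensen, and M.~S. Talebi. Provably efficient offline discounted reinforcement learning under recursive entropic risk. arXiv:2611.34840, 2026.
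\bibitem[B\"auerle and Glauner(2022)]{bauerle2022} N.~B\"auerle and A.~Glauner. Markov decision processes with recursive risk measures. \emph{European J. Oper. Res.}, 296, 2022.
\bibitem[Birg\'e(2006)]{birge2006} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem[Chowdhury et~al.(2021)]{chowdhury2021} S.~R. Chowdhury, A.~Gopalan, and O.-A. Maillard. Reinforcement learning in parametric MDPs with exponential families. In \emph{AISTATS}, 2021.
\bibitem[Davidson and Szarek(2001)]{davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Demanet and Townsend(2019)]{demanet2019} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.
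\bibitem[Deng et~al.(2025)]{deng2025} Z.~Deng, S.~Khan, and S.~Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. In \emph{AISTATS}, 2025.
\bibitem[Dupuis et~al.(2020)]{dupuis2020} P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet. Sensitivity analysis for rare events based on R\'enyi divergence. \emph{Ann. Appl. Probab.}, 30, 2020.
\bibitem[Essakine and Vernade(2026)]{essakine2026} A.~Essakine and C.~Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
\bibitem[Fei et~al.(2020)]{fei2020} Y.~Fei, Z.~Yang, Y.~Chen, Z.~Wang, and Q.~Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. In \emph{NeurIPS}, 2020.
\bibitem[Fei et~al.(2021)]{fei2021} Y.~Fei, Z.~Yang, and Z.~Wang. Risk-sensitive reinforcement learning with function approximation: A debiasing approach. In \emph{ICML}, 2021.
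\bibitem[Hansen and Sargent(1995)]{hansen1995} L.~P. Hansen and T.~J. Sargent. Discounted linear exponential quadratic Gaussian control. \emph{IEEE Trans. Automat. Control}, 40, 1995.
\bibitem[Howard and Matheson(1972)]{howard1972} R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18, 1972.
\bibitem[Kakade et~al.(2020)]{kakade2020} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. In \emph{NeurIPS}, 2020.
\bibitem[Kearns and Singh(2002)]{kearns2002} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.
\bibitem[Le~Cam(1973)]{lecam1973} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Madan et~al.(2019)]{madan2019} V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. Combinatorial algorithms for optimal design. In \emph{COLT}, 2019.
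\bibitem[Mironov(2017)]{mironov2017} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE CSF}, 2017.
\bibitem[Mortensen and Talebi(2025)]{mortensen2025} O.~Mortensen and M.~S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286, 2025.
\bibitem[Mortensen and Talebi(2026)]{mortensen2026} O.~Mortensen and M.~S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
\bibitem[Renner and Wolf(2004)]{renner2004} R.~Renner and S.~Wolf. Smooth R\'enyi entropy and applications. In \emph{IEEE ISIT}, 2004.
\bibitem[Shi and Chi(2022)]{shi2022} L.~Shi and Y.~Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. arXiv:2208.05767, 2022.
\bibitem[Wu and Yang(2020)]{wu2020} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
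\bibitem[Xu et~al.(2025)]{xu2025} W.~Xu, X.~Gao, and X.~He. Regret bounds for episodic risk-sensitive linear quadratic regulator. In \emph{ICLR}, 2025.
\bibitem[Zhou et~al.(2021)]{zhou2021} D.~Zhou, J.~He, and Q.~Gu. Provably efficient reinforcement learning for discounted MDPs with feature mapping. In \emph{ICML}, 2021.
\end{thebibliography}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:basic}
Let $P,P'$ be laws on $\Xi$, and let $\alpha\in(0,1)$ and $\eta,\eta'\ge0$.
\begin{enumerate}
\item[(a)] The dual formula \eqref{eq:dual} holds, and $\alpha$ is admissible whenever $\alpha>\dv(P,P')$.
\item[(b)] If $P'\ll P$ and $P[L^{1/\alpha}]\le e^{|\beta|}$, then $\dv(P,P')\le\alpha$.
\item[(c)] If $P'(E)\le(1+\eta)P(E)+\eta'$ for all events $E$, then $\dv(P,P')\le(\eta+e^b\eta')/|\beta|$.
\item[(d)] For every event $E$,
\[
\dv(P,P')\ge\frac1{2b}\log\frac{P'(E)}{\max\{P(E),e^{-b}\}} .
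\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $P'=\min(L,\lambda)P+(P'-\lambda P)_+$, and integrate $w^{1-\alpha}$ for a feasible $w$. Apply H\"older's inequality to the first part and $w\le e^b$ to the second. This bounds $P'[w^{1-\alpha}]$ by the expression in braces in \eqref{eq:R}.

If $P(L>0)>e^{-b}$, then by continuity there is $\lambda>0$ such that $w=e^b\min(L/\lambda,1)^{1/\alpha}$ has $P[w]=1$. For this pair $(\lambda,w)$, both bounds are equalities. Otherwise, equality holds for $\lambda=0$ and $w=e^b\mathbf 1\{L>0\}$. This proves \eqref{eq:dual}.

Taking $w=1$ shows that $\Ren_\alpha\ge1$. For $\alpha'>\alpha$, Jensen's inequality then gives $\Ren_{\alpha'}\le\Ren_\alpha^{(1-\alpha')/(1-\alpha)}\le\Ren_\alpha$. So admissibility is preserved when $\alpha$ increases.

(b) Let $\lambda\to\infty$ in \eqref{eq:R}.

(c) The choice $\lambda=1+\eta$ gives $\Ren_\alpha\le1+\eta+e^b\eta'$ for every $\alpha$.

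(d) Let $q=\max\{P(E),e^{-b}\}$, and take $w=\mathbf 1_E/q$ in \eqref{eq:dual}. Every admissible $\alpha$ then satisfies $P'(E)/q\le e^{\alpha|\beta|}q^{-\alpha}\le e^{2\alpha b}$.
\end{proof}

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Let $\cM=\cP^K$, $\delta\le1/8$ and $C_2=4C_1/c_0$. If $P,P'\in\cP$ satisfy $\dd(P,P')>C_2\eps/H$, then $T_\bullet(\eps,\delta)\ge K/(32\,h^2(P,P'))$.
\end{lemma}

\begin{proof}
Let $T=T_\bullet(\eps,\delta)$ be finite. By Theorem~\ref{thm:equiv}, some estimator with $T$ calls has $\dd$-accuracy $\alpha=C_1\eps/H$ with probability at least $7/8$. By \eqref{eq:chain}, no law is within $\alpha$ of both $P$ and $P'$.

When all $K$ laws equal $P$, some input $z$ is queried at most $T/K$ times in expectation. Let $n=\lfloor4T/K\rfloor$. Consider the event that $z$ is queried at most $n$ times and $\dd(\widehat\mu_z,P)\le\alpha$. Its probability is at least $5/8$ in this model, and at most $1/8$ when the law at $z$ is changed to $P'$. The event is determined by the first $n$ draws at $z$, together with independent variables that have the same law in both models. Hence $\frac12\le\TV(P^{\otimes n},P'^{\otimes n})\le\sqrt{2n}\,h(P,P')$, which gives the claim.
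\end{proof}

\begin{lemma}[{\citealp{lecam1973,birge2006}}]\label{lem:birge}
Let $D\ge1$. Suppose that every Hellinger ball in $\cP$ can be covered by $2^D$ balls of half the radius. Then there is an estimator $\widehat P\in\cP$, based on $N$ i.i.d.\ samples from $P\in\cP$, such that $h^2(\widehat P,P)\le C(D+\log(1/\delta))/N$ with probability at least $1-\delta$. The constant $C$ is universal.
\end{lemma}

\end{document}
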